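# How to Label Unlabeled Data in Offline Reinforcement Learning: Optimal Labels and the Runs They Require

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward-free data usually enters offline reinforcement learning (RL) in two steps: a reward is written on each transition, and a standard algorithm is run. Yu et al. (2022) observed that writing zero often works better than writing the prediction of a reward model. Is there a better label? We show that the answer depends on how many times offline RL may be run.

With one run, the best combination of relabeling, reweighting and conservative regularization needs as many labels as a lower confidence band for the entire reward function. This holds for every reward class. It makes zero labels minimax optimal for classes as simple as halfspaces, even with noiseless expert data.

With $T$ runs, reward models become useful. For every binary class, we identify a combinatorial rank $D$ such that the best attainable regret is $\Theta(\min\{1,D/T\})$, and we attain it by a generalization of zero labeling. For finite real-valued classes, we determine the joint minimax rate in labels and runs up to constants.

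## 1 Introduction

Transitions are often much cheaper than the rewards that annotate them. The usual remedy is to fill in the missing rewards and pass the result to an offline RL algorithm. Yu et al. (2022) showed that filling in zeros, which they call unlabeled data sharing (UDS), is surprisingly hard to beat. They asked which labels and weights the unlabeled data should receive, and why reward prediction does so poorly.

Later theory favors pessimistic reward models over UDS (Hu et al., 2023). That theory analyzes particular labeling rules for particular reward classes. It leaves open what the best rule can achieve, and whether the advantage survives for expressive models.

We answer these questions by optimizing over all labeling rules. With a single run, the learned policy may exploit any input whose reward is overestimated. We prove that reweighting and regularization cannot remove this difficulty. With several runs, the labeler can see where earlier policies went. It never learns whether their rewards were overestimated, yet this feedback can reduce the number of labels exponentially. Table 1 summarizes the results.

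**Table 1.** Here $n$ is the number of labels, $\varepsilon$ the target regret, and $C$ the coverage coefficient of the labeled data.

| Runs | Reward class | Fundamental limit | Attained by |
|---|---|---|---|
| 1 | any | label cost of a lower confidence band | labeling with the band |
| 1 | halfspaces, $N$ inputs on a sphere | $\Theta(N/\varepsilon)$ labels | UDS |
| $T$ | binary, rank $D$ | limiting regret $\Theta(\min\{1,D/T\})$ | incremental zero labels |
| $T$ | size at most $e^\Lambda$ | regret $\Theta\big(\sqrt{C\Lambda/n}+\frac{\Lambda}{T\log(e+n/(C\Lambda))}\big)$, capped at 1 | soft-minimum labels |

## 2 Related Work

**Offline RL with unlabeled data.** Hu et al. (2023) subtract an elliptical penalty from a linear reward model. In dimension $p$, their reward term has order $\sqrt{p^2/n}$. Lai et al. (2024) treat kernels, and Zhu et al. (2025) also use pessimistic reward estimates. Li et al. (2023) train the reward, critic and policy jointly. We give lower bounds against all labeling rules, with algorithms that match them.

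**Pessimism and overoptimization.** Pessimism about the return yields better upper bounds than pointwise penalties (Xie et al., 2021; Zanette et al., 2021). The statistical rate $\sqrt{C\Lambda/n}$ is standard (see also Rashidinejad et al., 2021). Fluri et al. (2024) show that an accurate reward model can have high regret. Huang et al. (2024) prevent this by regularizing toward the policy that generated the labeled data, which our learner knows only through samples. Multiplicative weights over rewards (Syed and Schapire, 2007) needs $O(\Lambda/\varepsilon^2)$ planner calls. We reduce this to the optimal $\Theta(\Lambda/(\varepsilon\log(1/\varepsilon)))$, using the soft minimum from Vovk's (1990) aggregating algorithm.

**Learning with abstention.** A zero label resembles an abstention. Our binary one-run bounds use a one-sided star number (Hanneke and Yang, 2015) and a leave-one-out bound as in Hanneke (2016). They are close in spirit to the lower bounds of Goldwasser et al. (2020). Goel et al. (2023) use abstention to predict under adversarial injections, but observe the label after each round. Our incremental rule uses random playout (Rakhlin et al., 2012). Our rank is a one-sided analogue of Shelah's dp-rank in model theory.

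## 3 Preliminaries

**Offline RL.** Let $\mathcal Z$ be a set of reward inputs and $\mathcal R\subseteq[0,1]^{\mathcal Z}$ a known class containing the true reward $r^*$. We adjoin two inputs $\mathbf 0,\mathbf 1$, on which every $r\in\mathcal R$ equals $0$ and $1$ respectively.

An environment is a finite MDP with discount $\gamma\in[1/2,1)$ and a known map from state-action pairs to $\mathcal Z$. Action sets may depend on the state. Let $d^\pi$ be the normalized occupancy of $\pi$ and $\nu^\pi$ its image on $\mathcal Z$. The normalized return is $J(\pi)=\langle\nu^\pi,r^*\rangle$.

The labeled data consists of $n$ independent tuples $(s,a,s',y)$ with $(s,a)\sim d_{\mathrm L}$. The label $y$ is Bernoulli with mean $r^*(z)$, where $z$ is the input of $(s,a)$. Labels are therefore noiseless for binary classes. We write $\mu$ for the image of $d_{\mathrm L}$ on $\mathcal Z$. The regret of $\hat\pi$ is $J(\pi^*)-J(\hat\pi)$, where $\pi^*$ is any fixed policy with $d^{\pi^*}\le C d_{\mathrm L}$.

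**Data sharing with one run.** A *pipeline* knows $\mathcal R$ and everything about the environment except its transitions and reward. It sees the labeled data and the state-action pairs of the unlabeled data. It then chooses, possibly at random, a continuous concave function $\psi_s$ for each state. Offline RL returns

$$\hat\pi\in\arg\max_\pi\sum_s\psi_s\big(d^\pi(s,\cdot)\big).\tag{1}$$

We take the unlabeled data to be unlimited and uniform, so (1) is solved in the true dynamics. A guarantee must hold for every maximizer.

Linear $\psi_s$ cover arbitrary labels, including ensembles and uncertainty penalties. Concave $\psi_s$ also cover KL, $\chi^2$ and CQL penalties toward any positively reweighted version of the data.

**Data sharing with $T$ runs.** A *$T$-run scheme* starts with the same information. In round $t$ it submits a label function $g_t$ on $\mathcal Z$. It receives a policy $\pi_t$ and an estimate $\hat\nu_t$ of its input distribution, but no new labels. Finally, it outputs any policy. For $[0,1]$-valued labels, we assume

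$$\langle\hat\nu_t,g_t\rangle\ge\langle\nu^{\pi^*},g_t\rangle-\varepsilon_{\mathrm U},\qquad \langle\hat\nu_t,r^*\rangle\le J(\pi_t)+\varepsilon_{\mathrm U}.\tag{2}$$

Planning in the empirical MDP satisfies (2), with $\varepsilon_{\mathrm U}$ the largest total variation error of an estimated occupancy. Our lower bounds hold even when the runs are exact.

## 4 How To Label Unlabeled Data in Offline RL

### 4.1 Theoretical Analysis of a Single Run

Let $\mathcal Z$ be finite in this subsection. We compare two sample sizes.

- $n_{\rm one}(\varepsilon)$ is the least $n$ for which some pipeline has regret at most $\varepsilon$ with probability at least $0.99$, in every environment with $r^*\in\mathcal R$ and $C=1$.
- $n_{\rm band}(\varepsilon)$ is the least $n$ for which some estimator turns $n$ pairs $(z,y)$, with $z\sim\mu$, into a function $g:\mathcal Z\to[0,1]$ such that
$$g\le r^*\text{ on all of }\mathcal Z,\qquad\langle\mu,r^*-g\rangle\le\varepsilon.$$
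This must hold with probability at least $3/4$, for every $\mu$ and every $r^*\in\mathcal R$.

**Theorem 4.1 (One run is equivalent to a confidence band).** *For every $\mathcal R$ and $\varepsilon>0$,*

$$n_{\rm band}(2500\varepsilon)\le n_{\rm one}(\varepsilon)\le333\,n_{\rm band}(\varepsilon/6).$$

*The upper bound uses relabeling alone. The lower bound holds even when the labeled data comes from an optimal policy.*

The proof is in Appendix A.2. It recovers a confidence band from the derivatives of any successful objective (1). Thus, over all dynamics, reweighting and regularization add nothing to pointwise pessimism.

For a binary class, let $\mathfrak s$ be the largest $k$ for which there are inputs $z_1,\dots,z_k$ and rewards $r_0,\dots,r_k\in\mathcal R$ with $r_i(z_j)=1\{i\ne j\}$.

**Corollary 4.2 (Label cost of one run).** *For $\varepsilon$ below a universal constant, the following hold.*

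**(I) Binary rewards.** $n_{\rm one}(\varepsilon)=\Theta(\mathfrak s/\varepsilon)$.

**(II) Expressive classifiers.** *Suppose the inputs are $N$ points on a sphere and $\mathcal R$ is any binary class containing the halfspaces. Then $n_{\rm one}(\varepsilon)=\Theta(N/\varepsilon)$. This is attained by UDS, in the form that keeps the label of each observed input and writes zero on all others.*

**(III) Linear rewards.** *Suppose $r(z)=\frac12+\langle\theta,z\rangle$ on $\{\pm1\}^p$, with $\|\theta\|_1\le1/4$ and $p\ge100$. Then $n_{\rm one}(\varepsilon)=\Omega(p^2/\varepsilon^2)$.*

Case (II) applies even in the plane, where $O(1/\varepsilon)$ labels suffice to predict the reward. Although the model is correct and easy to learn, no pipeline can use it to improve on the worst-case rate of UDS. Case (III) shows that the $p^2$ dependence obtained by Hu et al. (2023) is unavoidable for pipelines that must work for all dynamics.

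### 4.2 Reducing Reward Bias by Running Again

Let $V$ be a set of rewards that fit the labeled data. For a finite sequence $X$ of inputs, define

$$\Phi_t(X)=\inf_{r\in V}\Big[\sum_{\tau<t}\langle\hat\nu_\tau,r\rangle+\sum_{x\in X}r(x)\Big],\qquad g_t^X(z)=\Phi_t(X,z)-\Phi_t(X).\tag{3}$$

Here $\Phi_t(X)$ is the smallest absolute loss of a plausible reward model when $X$ and the inputs visited by earlier policies are all labeled zero. The label $g^X_t(z)\in[0,1]$ is the additional loss caused by labeling $z$ zero as well.

*Incremental zero labeling* draws a length uniformly from $\{0,\dots,m-1\}$ and fills $X$ with that many fresh inputs from $\mu$. It submits the average of $g_t^X$ over $K$ independent choices of $X$. After $T$ rounds it outputs a uniformly random $\pi_t$.

The rule uses at most $TKm$ fresh inputs. They need no labels, and can be held out from the labeled data. If $V$ contains all functions agreeing with noiseless labels, the rule is UDS. If $T=m=1$, it is pointwise pessimism.

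**Theorem 4.3 (Guarantee for incremental zero labeling).** *Suppose $r^*\in V$ and the environment has $N$ inputs. With $x_j\sim\mu$ independent, let*

$$G_m=\mathbb E\sup_{r\in V}\sum_{j=1}^m(r^*-r)_+(x_j),\qquad\eta=\sup_{r\in V}\langle\mu,|r-r^*|\rangle.$$

*The expected regret is at most*

$$\underbrace{C\Big(\frac{G_m}{m}+\eta\Big)}_{\text{(a): reward bias}}+\underbrace{\frac{G_m}{T}}_{\text{(b): exploitation}}+\underbrace{\sqrt{\frac{2\log(2N)}{K}}+2\varepsilon_{\mathrm U}}_{\text{(c): sampling error}}.$$

The proof is in Appendix A.4. Pointwise pessimism pays $G_1$, in which a different reward model may be wrong at each input. In $G_m$, a single model must account for the errors at all $m$ inputs. The rule accesses $V$ only through empirical risk minimization, and the class need not be online learnable.

### 4.3 Why Can We Not Expect Fewer Runs to Suffice?

A *$(D,W)$-array* consists of distinct inputs arranged in $D$ rows of length $W$, with the following property. For every choice of one input per row, some $r\in\mathcal R$ is zero on the chosen inputs and one on the rest of the array. The *rank* of $\mathcal R$ is the supremum of those $D$ for which such arrays exist for every $W$.

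For a binary class, the rank is zero exactly when $\mathfrak s$ is finite. It is at most the VC dimension, because a column of an array with $W\ge2$ is shattered. It is infinite when the VC dimension is, because any shattered set of size $DW$ is an array.

**Theorem 4.4 (The rank determines the number of runs).** *Let $\mathcal R$ be a binary class of rank $D$.*

1. *If $D<\infty$, then for all $T,C,\varepsilon$ there is $n_0=n_0(\mathcal R,T,C,\varepsilon)$ with the following property. In every environment with $N$ inputs, incremental zero labeling with $n\ge n_0\log(2N)$ labeled transitions has expected regret at most $D/T+\varepsilon+2\varepsilon_{\mathrm U}$.*
2. *For all $n,T,C\ge1$, every $T$-run scheme has expected regret at least $\min\{1,D/T\}/144$ in some environment with $O(n+T)$ states.*

The proof is in Appendix A.5. Part 2 says that no fixed number of labels can substitute for runs.

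Halfspaces in $\mathbb R^p$ have rank between $\lfloor p/2\rfloor$ and $p+1$. For the lower estimate, put the rows on unit circles in orthogonal planes and take $r(z)=1\{\langle v,z\rangle<1\}$, where $v$ is the sum of the chosen inputs. Hence for $p\ge2$ and small $\varepsilon$, they require $\Theta(p/\varepsilon)$ runs.

For finite classes we can optimize labels and runs together. Let $w_1$ be uniform on $V$, and use *soft-minimum labels*:

$$g_t(z)=-\frac1\lambda\log\sum_{r\in V}w_t(r)e^{-\lambda r(z)},\qquad w_{t+1}(r)\propto w_t(r)e^{-\lambda\langle\hat\nu_t,r\rangle}.\tag{4}$$

The output is again a uniformly random $\pi_t$. The limit $\lambda\to0$ is ensemble reward prediction, and $\lambda\to\infty$ is pointwise pessimism.

**Theorem 4.5 (Optimal tradeoff between labels and runs).** *Let $C\ge2$ and $\Lambda\ge8\log(e+n)$. Over all classes with $|\mathcal R|\le e^\Lambda$, the minimax expected regret of $T$-run schemes with exact runs is*

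$$\Theta\left(\min\left\{1,\ \sqrt{\frac{C\Lambda}{n}}+\frac{\Lambda}{T\log\big(e+\frac{n}{C\Lambda}\big)}\right\}\right).$$

*Rule (4) attains this rate with $\lambda=\frac12\log(e+\frac n{C\Lambda})$. Under (2), its bound increases by $2\varepsilon_{\mathrm U}$.*

The proof is in Appendix A.6. With the statistically optimal number of labels, of order $C\Lambda/\varepsilon^2$, exactly $\Theta(\Lambda/(\varepsilon\log(1/\varepsilon)))$ runs are needed.

## 5 Discussion

The results give a worst-case explanation for the strength of zero labels. A reward model used once must be pessimistic at every input, and for expressive classes this leaves it no better than UDS. Feedback from offline RL removes that requirement, at the rates given in Theorems 4.4 and 4.5.

The lower bounds concern methods that use unlabeled transitions only through calls to offline RL. They do not apply to joint training, which includes the Q-value reweighting of Yu et al. The multi-run lower bounds cover arbitrary functions of the reward input, but not regularized runs. Rule (4) enumerates the class, and the proof of Theorem 4.4 can give a very large $n_0$. Whether an oracle-efficient rule attains the rate of Theorem 4.5 remains open.

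## A Proofs for the Analysis of Relabeling

### A.1 Notation and Assumptions

By (2), every round satisfies

$$J(\pi^*)-J(\pi_t)\le\langle\nu^{\pi^*},r^*-g_t\rangle+\langle\hat\nu_t,g_t-r^*\rangle+2\varepsilon_{\mathrm U}.\tag{5}$$

Most lower bounds use *root–leaf environments*. The initial state is a uniformly random root, whose input is $\mathbf 0$. The first action leads to an absorbing leaf with a single action. The return is then $\gamma$ times the expected reward of that leaf.

### A.2 Characterization of One Run: Proof of Theorem 4.1

**Upper bound.** Compute $k=333$ independent bands of width $\varepsilon/6$ and let $g$ be their pointwise median. By Hoeffding's inequality, at least $2k/3$ of them succeed with probability at least $1-e^{-k/72}\ge0.99$.

On this event $g\le r^*$. At each input, at least $k/6$ successful bands lie at or below $g$, so

$$r^*-g\le\frac6k\sum_{j\text{ successful}}(r^*-g_j).$$

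Hence $\langle\mu,r^*-g\rangle\le\varepsilon$. Label the data with $g$. Since $C=1$ implies $\nu^{\pi^*}=\mu$,

$$J(\hat\pi)\ge\langle\nu^{\hat\pi},g\rangle\ge\langle\mu,g\rangle\ge J(\pi^*)-\varepsilon.$$

**Environments for the lower bound.** Fix a successful pipeline using $n$ labels and set $\Delta=100\varepsilon$. We may assume $\Delta\le1/12$, since otherwise $g=0$ is a sufficient band.

Choose an integer $\ell\ge1/\Delta$ such that, for every $\mu$, the empirical law of $\ell$ draws is within $\Delta$ of $\mu$ in total variation with probability at least $0.99$. Set $L=6\ell$, $Q=100L^2$ and $M=100(n+1)^2$.

Given $(\mu,r^*)$, build $M$ independent components. Each has one root and $Q$ leaves for every input. Within a component:

- The *good set* $H$ consists of $\ell$ leaves with inputs drawn independently from $\mu$, $2\ell$ leaves with input $\mathbf 0$, and $3\ell$ with input $\mathbf 1$. The leaves are distinct and uniformly chosen among those with the required inputs.
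- A *decoy* is any set of $L$ leaves, disjoint from $H$, whose mean reward is at least $\Delta$ below that of $H$.
- The root has $\binom{Q|\mathcal Z|}{L}$ actions, each leading to a uniform leaf of some set. One action leads to $H$, one leads to each decoy, and the rest repeat a decoy. The action names are uniformly permuted.

Let $\pi^*$ choose the good set everywhere. It is optimal. Set $d_{\mathrm L}=d^{\pi^*}$.

Objective (1) separates over components. In each, select a maximizer that puts the least probability on the good action. Call the component *lost* if that probability is at most $1/2$. The regret is at least $\gamma\Delta/2$ times the fraction of lost components. A uniformly random component is therefore lost with probability at most $0.01+4\varepsilon/\Delta=0.05$.

**Linearizing the objective.** Let $m_0=\gamma/(ML)$, and let $c_x$ be the right derivative of $\psi_x$ at $m_0/2$ for each leaf $x$. Call a decoy $B$ *tempting* if $\sum_{x\in B}c_x\ge\sum_{x\in H}c_x$.

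**Lemma A.1.** *Fix $\psi$ and a tempting decoy $B$. Consider two versions of a component that differ by exchanging the good action with an action leading to $B$. At least one version is lost.*

*Proof.* Let $a,a'$ be the good actions in the two versions. Let $F,F'$ be their objectives and $E,E'$ their leaf occupancies, as functions of the action distribution. Let $u,u'$ be the selected maximizers. Suppose $u(a)>1/2$ and $u'(a')>1/2$. By symmetry, assume $F'(u')\ge F(u)$.

Put $u_\theta=(1-\theta)u+\theta u'$ and $\kappa=u'(a')-u'(a)>0$. Then

$$E(u_\theta)=(1-\theta)E(u)+\theta E'(u')+\theta\kappa m_0(1_B-1_H).$$

Both $E(u)$ and $E'(u')$ are strictly above $m_0/2$ on $H$ and strictly below it on $B$. For small $\theta>0$, adding the last term preserves these inequalities. By concavity, that addition changes the objective by at least

$$\theta\kappa m_0\Big(\sum_{x\in B}c_x-\sum_{x\in H}c_x\Big)\ge0.$$

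Concavity of the root and leaf terms now gives

$$F(u_\theta)\ge(1-\theta)F(u)+\theta F'(u')\ge F(u).$$

So $u_\theta$ is a maximizer with $u_\theta(a)<u(a)$, contradicting the choice of $u$. ∎

Pick a uniformly random test component. Let $\mathcal E$ be the event that it and the components of the $n$ labeled transitions are all distinct. Then $\Pr(\mathcal E)\ge0.99$. Given $\mathcal E$, the test component's good set and permutation are independent of $\psi$.

Condition on $\psi$ and $H$, and fix a tempting decoy if one exists. The exchange in Lemma A.1 preserves the uniform law of the permutation. Therefore

$$\Pr(\mathcal E\text{ and a tempting decoy exists})\le2\cdot0.05.$$

In the test component, let $c(z)$ be the $L$-th largest value of $c_x$ among leaves with input $z$. Given $\mathcal E$, the set $H$ avoids the top $L$ leaves of every input with probability at least $1-L^2/Q=0.99$. Let $\hat\mu$ be the empirical law of its $\ell$ random inputs.

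With probability at least $0.87$, the event $\mathcal E$ holds, no decoy is tempting, $H$ avoids the top leaves, and $\hat\mu$ is within $\Delta$ of $\mu$. We work on this event.

**Extracting the band.** The input distribution of $H$ is $h=\frac16\hat\mu+\frac13\delta_{\mathbf 0}+\frac12\delta_{\mathbf 1}$. Any distribution $b$ whose masses are multiples of $1/L$ can be realized using top leaves. Consequently,

$$\langle b,r^*\rangle\le\langle h,r^*\rangle-\Delta\quad\Longrightarrow\quad\langle b,c\rangle<\langle h,c\rangle.\tag{6}$$

Taking $b=\frac16\hat\mu+\frac56\delta_{\mathbf 0}$ gives $c(\mathbf 1)>c(\mathbf 0)$. Define

$$\tilde r=\frac{c-c(\mathbf 0)}{c(\mathbf 1)-c(\mathbf 0)},\qquad f=\tilde r-r^*.$$

Implication (6) also holds with $\tilde r$ in place of $c$.

For an input $z$, take $b=\frac13\delta_z+w\delta_{\mathbf 1}+(\frac23-w)\delta_{\mathbf 0}$, where $w$ is the largest multiple of $1/L$ not exceeding $\langle h,r^*\rangle-r^*(z)/3-\Delta$. Since $\langle h,r^*\rangle\in[\frac12,\frac23]$ and $1/L\le\Delta\le\frac1{12}$, we have $w\in[0,\frac23]$. Now (6) gives

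$$2f(z)\le\langle\hat\mu,f\rangle+12\Delta.$$

Choosing $z$ to maximize $f$ shows $f\le12\Delta$. Choosing $z=\mathbf 0$ shows $\langle\hat\mu,f\rangle\ge-12\Delta$. Let $g$ be $\tilde r-12\Delta$ clipped to $[0,1]$. Then $g\le r^*$ and $\langle\hat\mu,r^*-g\rangle\le24\Delta$, so

$$\langle\mu,r^*-g\rangle\le25\Delta=2500\varepsilon.$$

**Simulating the pipeline.** It remains to compute $g$ without knowing $(\mu,r^*)$. The states, actions and input map do not depend on this pair, and $g$ depends only on $\psi$ and the index of the test component. Set $g=0$ if $c(\mathbf 1)\le c(\mathbf 0)$.

Given distinct components, the labeled transitions are independent. Each involves a uniform leaf whose input has law $\frac16\mu+\frac13\delta_{\mathbf 0}+\frac12\delta_{\mathbf 1}$. With probability $\gamma$, it is that leaf's labeled self-loop. Otherwise it is a move to that leaf from the root, with a uniform action name and label zero.

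One pair $(z,y)$ suffices to generate such a transition. The simulation has the correct law on $\mathcal E$, so it yields a successful band with probability at least $0.87$. ∎

### A.3 How Wide Is the Best Band? Proof of Corollary 4.2

We bound $n_{\rm band}$ and apply Theorem 4.1.

**(I)** Let $g$ be the pointwise minimum of all rewards consistent with the sample. Then $g\le r^*$. Among $n+1$ draws, consider those where $r^*=1$ but some reward consistent with the other $n$ draws is zero. They satisfy the definition of $\mathfrak s$ with $r_0=r^*$. Exchangeability gives $\mathbb E\langle\mu,r^*-g\rangle\le\mathfrak s/(n+1)$, and Markov's inequality gives the upper bound.

For the lower bound, put mass $8\varepsilon/\mathfrak s$ on each $z_j$ and the rest on $\mathbf 0$. Under $r_j$, a valid estimator has $\Pr(g(z_j)>0)\le1/4$. The samples under $r_0$ and $r_j$ agree unless $z_j$ is drawn. Hence, under $r_0$,

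$$\tfrac34\cdot7\varepsilon\le\mathbb E\sum_j\mu(z_j)g(z_j)\le8\varepsilon\Big(\frac14+\frac{8\varepsilon n}{\mathfrak s}\Big).$$

This forces $n\ge\mathfrak s/(20\varepsilon)$.

**(II)** A halfspace can cut off any single point of a finite subset of a sphere, so $\mathfrak s=N$. The UDS label is at most $r^*$, and its expected width is at most $\sum_z\mu(z)(1-\mu(z))^n\le(N+2)/n$. As in A.2, the width bounds the regret.

**(III)** Let $\mu$ be uniform on the cube, and let $\theta=8\varepsilon\sigma/p$ for a uniform sign vector $\sigma$. Define $A=\{z\in\{\pm1\}^p:g(z)\ge\frac12-4\varepsilon\}$.

Suppose the band succeeds. At least half of the cube has $r^*\ge1/2$, and at most a quarter has $r^*-g>4\varepsilon$. Thus $\mu(A)\ge1/4$. Moreover, $g\le r^*$ implies $\langle\sigma,z\rangle\ge-p/2$ on $A$. So $-\sigma$ has Hamming distance at least $p/4$ from $A$.

For a fixed set $A$, the bounded differences inequality gives $\mu(A)\,\mu\{\operatorname{dist}(\cdot,A)\ge t\}\le e^{-t^2/p}$. The estimator therefore locates $\sigma$ in a set of measure at most $4e^{-p/16}$ with probability at least $3/4$. By Fano's inequality,

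$$I(\sigma;\text{sample})\ge\tfrac34\big(\tfrac p{16}-\log4\big)-\log2\ge\tfrac p{40}.$$

Comparing each label with a fair coin gives $I(\sigma;\text{sample})\le4n\,\mathbb E\langle\theta,z\rangle^2=256n\varepsilon^2/p$. Hence $n=\Omega(p^2/\varepsilon^2)$. ∎

**Small hard environments.** The environments in A.2 are large because they handle every class. If $\mathfrak s\ge4n+1$, two actions and $O(n^2)$ states already force constant regret.

Take $4n$ components, each with one leaf for each of $z_1,\dots,z_{4n+1}$. Let $r^*=r_j$ for a uniform $j$. At each root, one action leads to $z_j$ and the other to an independent uniform input among the rest, in random order. Label data from the optimal policy.

With probability at least $9/16$, a given component and its good input are both absent from the labeled data. Given the data and the two destinations, either destination is then equally likely to be $z_j$. Since (1) separates over components, the expected regret is at least $9\gamma/32>1/8$.

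### A.4 Performance Guarantee: Proof of Theorem 4.3

Define $F_t(X)$ like $\Phi_t(X)$, with $r-r^*$ in place of $r$. Since $r^*\in V$, we have $F_t\le0$. Also,

$$g_t^X(z)-r^*(z)=F_t(X,z)-F_t(X).$$

Let $\bar g_t=\mathbb E_X g_t^X$, where $X$ has the law used by the algorithm and is independent of the entire run.

**Bounding exploitation.** An infimum of averages is at least the average of the infima. Hence $F_{t+1}(X)\ge\sum_z\hat\nu_t(z)F_t(X,z)$ for every $X$. Summing over rounds,

$$\sum_{t=1}^T\langle\hat\nu_t,\bar g_t-r^*\rangle\le\mathbb E_X\big[F_{T+1}(X)-F_1(X)\big]\le G_m.$$

**Bounding reward bias.** Let $X_j$ consist of $j$ independent draws from $\mu$. Averaging over the length of $X$ gives a second telescoping sum:

$$\langle\mu,r^*-\bar g_t\rangle=\frac1m\sum_{j=0}^{m-1}\mathbb E\big[F_t(X_j)-F_t(X_{j+1})\big]=\frac{F_t(\varnothing)-\mathbb EF_t(X_m)}{m}\le\frac{G_m}{m}.$$

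If $r\in V$ attains $\Phi_t(X)$ within $\xi$, then $g_t^X\le r+\xi$. Letting $\xi\to0$ and using convexity gives $\langle\mu,(\bar g_t-r^*)_+\rangle\le\eta$. Therefore

$$\langle\nu^{\pi^*},r^*-\bar g_t\rangle\le C\langle\mu,(r^*-\bar g_t)_+\rangle\le C(G_m/m+\eta).$$

**Combining the terms.** Given the past, $g_t(z)$ averages $K$ independent variables in $[0,1]$ with mean $\bar g_t(z)$. Thus $\mathbb E\max_z|g_t(z)-\bar g_t(z)|\le\sqrt{\log(2N)/(2K)}$. Replace $g_t$ by $\bar g_t$ in both terms of (5) and average over $t$. ∎

### A.5 When Are More Runs Needed? Proof of Theorem 4.4

**Lemma A.2.** *Let $M=\lceil4n/(CD)\rceil$ and $q=\lceil8T/D\rceil$. If $\mathcal R$ has a $(D,M+q)$-array, then every $T$-run scheme has expected regret at least $1/(16q)\ge\min\{1,D/T\}/144$ in some environment with $O(n+T+D)$ states.*

*Proof.* **Construction.** Use one leaf for each array input, and $M$ roots for each row. In each row, match the leaves uniformly at random to its $M$ roots and $q$ *decoy* slots. Every root has $Dq+1$ actions. They lead to its own leaf and to all $Dq$ decoys, in an independent uniform order.

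Independently, declare one uniform decoy in each row *bad*. Let $r^*$ be zero on the bad decoys and one on the other leaves. The policy $\pi^*$ sends each root to its own leaf. Let $d_{\mathrm L}$ be $d^{\pi^*}/C$ plus mass $1-1/C$ on an extra absorbing state with input $\mathbf 0$.

In round $t$, order the leaves by $g_t$, breaking ties by a fixed rule. The run sends each root to its highest available leaf, which is an exact solution.

**Information revealed.** We give the scheme extra information by *opening* roots and decoys. Opening a root reveals its own leaf and the action leading there. Opening a decoy reveals its leaf and the action leading to it from every root.

Initially, open each root that appears in the labeled data or whose leaf does. This opens an expected fraction of at most $n/(CDM)\le1/4$ of the roots. In each round, open the highest closed decoy, and every closed root whose leaf is higher than it. This information determines the returned policy and its entire occupancy.

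**Most information stays hidden.** Condition on the scheme's randomness and on everything revealed before round $t$. Exchanging the leaves of a closed root and a closed decoy in the same row preserves this transcript, because both were below the opened decoy in every earlier round. The exchange therefore preserves the conditional law.

Suppose row $j$ has $q_j$ closed decoys. A closed root in that row opens exactly when its leaf is above all closed decoys. Applying the exchange to each of the $q_j$ decoys gives

$$q_j\Pr(\text{this root opens})\le\Pr(\text{the opened decoy is in row }j).$$

Call a row *depleted* if $q_j<q/2$. At most $2T/q\le D/4$ rows are ever depleted. In each round, the roots opened in undepleted rows form an expected fraction of at most $2/(qD)\le1/(4T)$ of all roots. Thus an expected fraction of at least $1/4$ remains closed at the end.

**Regret.** At a closed root, the action leading to its own leaf is uniform among $Dq-T+1\ge2$ unrevealed actions. The output policy therefore chooses a decoy with probability at least $1/2$. The choice of bad decoys is independent of the transitions and the transcript, so this decoy is bad with probability $1/q$. The expected regret is at least $\gamma/(8q)$. ∎

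Part 2 of the theorem is trivial for rank zero. Otherwise it follows from Lemma A.2 with $\min\{D,T\}$ rows. For part 1, we adapt the counting argument of Erdős (1964).

**Lemma A.3.** *Suppose a binary class has no $(k,W)$-array, where $W\ge2$. For $r\in V\subseteq\mathcal R$, let $B_r=\{z:r^*(z)=1,\ r(z)=0\}$, and suppose $\mu(B_r)\le\eta$. Let $\beta$ be the probability that $k$ independent draws from $\mu$ all lie in one $B_r$. Then*

$$\beta^{W^k}\le kW^{k+1}\eta.$$

*Proof.* Call a $k$-tuple *covered* if it lies in some $B_r$, and fix one witness $r$ for each covered tuple. Draw a $k\times W$ grid of independent inputs. A *transversal* selects one position in each row.

Applying Jensen's inequality one row at a time shows that all $W^k$ transversals are covered with probability at least $\beta^{W^k}$.

The witness of a transversal is independent of the other positions. By a union bound, the probability that some witness set contains an input at a position outside its transversal is at most $kW^{k+1}\eta$.

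If the claimed inequality fails, some grid has every transversal covered and no such additional input. On this grid $r^*=1$, and each witness is zero exactly on its transversal. The inputs are distinct, because any two positions are separated by a transversal. The grid is a $(k,W)$-array, a contradiction. ∎

**Proof of part 1.** Let $k=D+1$, and fix $W\ge2$ for which no $(k,W)$-array exists. Let $V$ consist of the rewards consistent with the first half of the labeled data.

The class has finite VC dimension. Hence $\eta\to0$ in probability as $n\to\infty$, uniformly over $\mu$ and $r^*$ (Blumer et al., 1989). A union bound over $k$-subsets of the $m$ draws gives

$$G_m\le D+m\binom mk\beta.$$

By Lemma A.3, for fixed $m$ we have $\mathbb EG_m\le D+o(1)$ and $\mathbb E\eta=o(1)$, uniformly over environments.

Choose $m=\lceil3C(D+1)/\varepsilon\rceil$ and $K=\lceil18\log(2N)/\varepsilon^2\rceil$. For sufficiently large $n_0$, the $o(1)$ terms contribute at most $\varepsilon/3$ to Theorem 4.3, and the second half of the data supplies the $TKm$ fresh inputs. The claim follows. ∎

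### A.6 When Is the Tradeoff Tight? Proof of Theorem 4.5

Write $x=n/(C\Lambda)$ and $\ell=\log(e+x)$.

**The set $V$.** Let $a_r=\langle\mu,(r-r^*)^2\rangle$. The excess loss $(r(z)-y)^2-(r^*(z)-y)^2$ lies in $[-1,1]$, has mean $a_r$, and has second moment at most $4a_r$.

By Bernstein's inequality and a union bound, there is a universal $c$ such that, with probability at least $1-1/n$, its sum over the sample is within $na_r/2+c\Lambda$ of $na_r$ for every $r$. Let $V$ contain the rewards whose total squared loss is within $c\Lambda$ of the minimum. On this event, $r^*\in V$ and $Ca_r\le4c/x$ for every $r\in V$.

**Upper bound.** We may assume $x\ge1$. Convexity of log-sum-exp gives

$$\sum_rw_t(r)e^{-\lambda\langle\hat\nu_t,r\rangle}\le e^{-\lambda\langle\hat\nu_t,g_t\rangle}.$$

The product of the left sides over $t$ equals $\sum_rw_1(r)\exp(-\lambda\sum_t\langle\hat\nu_t,r\rangle)$. Keeping only the term $r^*$ yields

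$$\sum_{t=1}^T\langle\hat\nu_t,g_t-r^*\rangle\le\Lambda/\lambda.$$

For $|u|\le1$, the power series gives $e^{\lambda u}-1\le\lambda u+e^\lambda u^2$. Together with $\log v\le v-1$, this implies

$$r^*-g_t\le\sum_rw_t(r)\Big[(r^*-r)+\frac{e^\lambda}{\lambda}(r^*-r)^2\Big].$$

Using $\nu^{\pi^*}\le C\mu$, Cauchy–Schwarz and $\lambda=\ell/2$,

$$\langle\nu^{\pi^*},r^*-g_t\rangle\le\sqrt{\frac{4c}{x}}+\frac{\sqrt{e+x}}{\lambda}\cdot\frac{4c}{x}=O(x^{-1/2}).$$

Substitute both bounds into (5). The failure event adds at most $1/n\le x^{-1/2}$.

**Lower bound from labels.** This is the standard Assouad construction. Take $k=\lfloor\Lambda\rfloor$ absorbing states with a uniform initial distribution. Each has two actions, with mean rewards $\frac12+\Delta$ and $\frac12-\Delta$ in unknown order. The class has $2^k\le e^\Lambda$ members.

Let $d_{\mathrm L}$ put mass $1/(Ck)$ on each pair and the remainder on an extra state with input $\mathbf 0$. Set $\Delta=\min\{\frac14,\frac1{10}\sqrt{Ck/n}\}$.

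Reversing the order at one state changes the sample law by KL divergence at most $43n\Delta^2/(Ck)\le1/2$. By Pinsker's inequality, under a uniform prior any scheme chooses the worse action at each state with probability at least $1/4$. The runs reveal nothing, because the dynamics are fixed. The regret is at least $\Delta/2=\Omega(\min\{1,x^{-1/2}\})$.

**Lower bound from runs.** If $x\le1$ or $T\ge\Lambda\sqrt x$, the preceding bound already has the claimed order. Otherwise, let $D=\lfloor\Lambda/(8\ell)\rfloor$. The assumption on $\Lambda$ gives $D\ge1$ and $D\ge\Lambda/(16\ell)$.

The width required by Lemma A.2 satisfies

$$W=M+q\le\frac{4x\Lambda+8\Lambda\sqrt x}{D}+2\le194\,x\ell,$$

so $\log W\le8\ell$. Take the class of all binary functions on a $D\times W$ grid with exactly one zero in each row. It has $W^D\le e^\Lambda$ members, and the grid is an array. Lemma A.2 gives regret $\Omega(\min\{1,\Lambda/(T\ell)\})$. The larger of the two lower bounds has the stated order. ∎
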